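\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage[breakable]{tcolorbox}
\newtcolorbox{rulebox}{breakable,colback=white,colframe=black,boxrule=0.5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\pub}{\mathsf{pub}}
\newcommand{\miss}{\mathsf{miss}}
\newcommand{\oth}{\mathsf{other}}

\title{Making RANDAO Manipulation Worthless under Bounded-Range MEV:\\
Tight Bounds for a Fixed Validator Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
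\maketitle

\begin{abstract}
Proposers can bias Ethereum's RANDAO, and Alpturer, Hope and Weinberg
\cite{AHW26} show that multi-block MEV raises the profit from doing so. We ask
when one proposer election can remove this profit for all rewards at once and
remain unpredictable. We consider an era of $N$ slots with a fixed, sufficiently
large set of equally staked validators, and undiscounted rewards that sum an
arbitrary function of $w\ge2$ consecutive slots. An attacker who names $K$
validators $\Delta$ slots ahead should catch at most a $\delta$ fraction of the
proposers. For fixed $w$, $\Delta$ and small $\delta$, we show that the answer
changes at
\[
 N=\Theta\bigl(K^{1+(w-1)/\Delta}\bigr).
\]
Above this length, we construct an unpredictable schedule in which the seeds
have no effect on the honest total reward of any coalition. Unless a miss is
profitable in itself, honesty is then a dominant strategy at every stake,
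without slashing or new cryptography. Below this length, the least possible
value of controlling the seeds is $\Theta(\min\{N,\sqrt{KN}\})$. There, no
unpredictable protocol in which a public proposer reveals or withholds one
random value per slot makes honesty a best response for all of these rewards,
whatever fixed slashing rule it uses.
\end{abstract}

\section{Introduction}
Proof-of-Stake protocols ask two things of the rule that selects block
proposers. It should be hard to predict, so that proposers cannot be targeted
long in advance, and nobody should profit from tampering with it. Round-robin
order meets only the second requirement. Ethereum's RANDAO lottery meets only
the first: a proposer can improve its future assignments by withholding blocks
\cite{AW24} or by forking \cite{NTSL25}, and can sell this power to others
\cite{SSK25}.

Alpturer, Hope and Weinberg \cite{AHW26} show that the size of the problem
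depends on how rewards respond to the \emph{pattern} of a coalition's slots. At
$35\%$ of the stake, the advantage of manipulation grows from about $5.6\%$
under uniform rewards to over $13\%$ under their threshold model of multi-block
maximal extractable value (MEV). They evaluate two mitigations. Longer epochs
shrink the advantage but leave it positive, and tail slashing has to be sized to
the reward model. A protocol designer, however, knows neither the reward model
nor which validators share an owner.

\textbf{We determine, up to constant factors, how long an era must be for a
single unpredictable election to make honesty optimal under all MEV rewards of a
given range.} An era is a period with a fixed validator set, over which rewards
are added without discounting. A reward has range $w$ if it sums a fixed
function of $w$ consecutive slots. We exclude rewards under which missing a
block would pay even with a perfect beacon. The elections we compare use
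RANDAO's form of communication, with one random value per slot from a publicly
known proposer.

Our election lets the adversary bias the seed. It arranges for every seed to
produce the same short patterns of proposers, in a different order.

\subsection{Overview of Methodology}
Three examples lead to the construction.

\begin{example}[Shuffling]
Suppose that each block pays one unit and the validators propose in a random
order, once each. Every coalition earns the same amount under every order, so
the seed is worthless. The next proposer is still hard to guess until the list
is nearly exhausted.
\end{example}

\begin{example}[Multi-block MEV]
Now pay a bonus for two consecutive slots. The order matters, and manipulation
pays again. We could fix the list of proposers for each epoch and shuffle whole
epochs. This handles bonuses inside an epoch, but arbitrage and oracle attacks
also span epoch boundaries. A coalition will try to place an epoch that ends
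with its own validators before one that begins with them.
\end{example}

\begin{example}[Euler Tours]
Follow a random Euler tour of the complete directed graph on $V$ validators.
Every ordered pair is consecutive exactly once, so bonuses for pairs do not
depend on the seed. The price is an era of about $V^2$ slots. For patterns of
$w$ slots, the same idea takes $V^w$.
\end{example}

\paragraph{Our Methodology.}
We replace the complete graph by a sparse expander whose vertices are short
lists of proposers. A single step is now fairly predictable, but several steps
are not. An Euler tour is not a random walk, because it uses up its edges in an
order that the adversary influences. We handle this by working backward from the
attacker's guess. Expansion forces any walk that reaches the guessed set to take
one of a few special edges at some step. In every tour, only a small share of
the steps have so few edges left that this is likely.

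For the lower bound, we write a coalition's reward as a low-degree polynomial in
its membership vector. If the seed is worth little, an inequality on the
coefficients shows that the schedule mostly reuses the patterns of one fixed
reference schedule. When the era is short, these patterns are few enough to
predict from.

\paragraph{Highlights.}
Fix the range $w\ge2$, a horizon $\Delta$, and a small failure rate $\delta$,
and let $\gamma=1+(w-1)/\Delta$. Consider an attacker who may name $K$
validators for each slot, out of at least a large constant times $K$. The least
possible value of the seed grows like $\min\{N,\sqrt{KN}\}$ until the era length
$N$ reaches the order of $K^\gamma$, and then drops to exactly zero
(Theorem~\ref{thm:main}). The same length decides whether honesty can be made a
best response, even if arbitrary fixed penalties are allowed
(Corollary~\ref{cor:main}). Our constants are large, and we do not propose
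parameters for deployment.

\subsection{Related Work}
\paragraph{RANDAO Manipulation.}
The closest work is \cite{AHW26}, which supplies the pattern-dependent rewards
that motivate our question. It extends the optimal withholding analysis of
\cite{AW24}. Other work studies forking \cite{NTSL25}, bribery \cite{SSK25}, and
the corresponding attack on Algorand \cite{FHWY22}. These papers analyze given
elections, whereas we optimize over elections.

\paragraph{Removing Bias.}
Aborts cause unavoidable bias in several models of coin flipping
\cite{Cleve86,BGZ16}, and \cite{YYGZ26} give an impossibility result for
preventing leader election manipulation with beacons. Delay functions
\cite{BBBF18} and threshold signatures \cite{Titania} reduce or remove bias
using timing assumptions or committees. Our scheduler accepts seeds from any
source.

\paragraph{Rotation.}
Robust Round Robin \cite{AK18} avoids selection bias through a deterministic
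order, at the cost of predictability. Drawing proposers from a permutation was
discussed early in Ethereum's design \cite{Forum}. It fixes the number of a
coalition's slots but not their pattern. The role of predictability in
longest-chain protocols is studied in \cite{BNPW19}.

\paragraph{Techniques.}
Shuffling a sequence by Euler tours, so as to preserve the counts of its short
substrings, is a standard tool in computational biology \cite{AE85,KMUW96}. The
last-exit rule that completes our tours is from \cite{AB51}. Expander walks with
adversarially biased steps are analyzed in \cite{DMOZ23}. Our coefficient
inequality is a version of Littlewood's mixed-norm inequality \cite{Lit30}, and
we derive it through the bound on $L_1$ influences of \cite{BB14,FHKL16}.

\subsection{Main Contributions}
All results concern the model of Section~\ref{sec:model}. Asymptotic statements
fix $w$, $\Delta$ and $\delta\le1/(8\Delta+4w)$.
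\begin{itemize}
\item We give an unpredictable election in which honesty is dominant for every
coalition and every reward of range $w$ that does not favor misses. With a
random public assignment of validators, expected honest rewards match those of
Ethereum's lottery up to a boundary term.
\item We determine the least possible value of the seed, up to constant factors,
on both sides of the transition at $N=\Theta(K^\gamma)$.
\item We show that a reveal-or-withhold protocol with fixed penalties can make
honesty a best response for all of these rewards only if its seed is worthless.
Our era length is therefore optimal, up to a constant factor, among all such
protocols.
\end{itemize}

\subsection{Roadmap}
Section~\ref{sec:model} defines the game. Section~\ref{sec:euler} builds the
scheduler and applies it to the reward models of \cite{AHW26}.
Section~\ref{sec:value} determines the value of the seed, and
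Section~\ref{sec:slash} treats protocols with slashing.
Section~\ref{sec:conclusion} discusses what remains open. Proofs are in the
appendix.

\section{Modeling Proposer Elections}\label{sec:model}

\subsection{Background}
There are $n$ validators and an era of $N$ slots. A \emph{schedule} is a
sequence $v\in[n]^N$, where $v_t$ proposes in slot $t$. The proposers
$v_{2-w},\dots,v_0$ before the era are fixed and have published their blocks. A
\emph{coalition} is any set $A\subseteq[n]$, and its stake is $\alpha=|A|/n$.

\paragraph{Modeling Assumptions.}
\begin{enumerate}[(a)]
\item Validators have equal stake and do not change during the era. A larger
staker is a coalition.
\item Cryptography is ideal, as in \cite{AW24}. Each proposer has one fresh
random value, its \emph{reveal}, which it may publish or withhold. It can work
out the consequences of either choice. Our results also hold if it learns the
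reveal as soon as its slot is assigned.
\item Proposers are public, and nobody else can recover a withheld reveal.
\item Rewards are undiscounted. They depend on the local pattern of a
coalition's own slots and misses, and not on the date.
\end{enumerate}
Assumptions (b) and (c) exclude delay functions, threshold beacons and secret
elections.

\subsection{Reveal Game}
\paragraph{Reward model.}
For a coalition $A$, let $y_t=\oth$ if $v_t\notin A$. Otherwise let $y_t$ be
$\pub$ or $\miss$, according to whether the block is published. A \emph{reward
model of range $w$} is any function $F:\{\pub,\miss,\oth\}^w\to\R$. It pays
\[
 \sum_{t=1}^N F(y_{t-w+1},\dots,y_t).
\]
The model is \emph{regular} if changing all the misses of a sequence into
published blocks never lowers this total. Thus a miss can help only by changing
the schedule. Examples include block rewards, partial rollover from a bounded
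number of missed slots, and arbitrary bonuses for controlling patterns of at
most $w$ slots.

\begin{rulebox}
\textbf{Reveal game.} A \emph{reveal protocol} consists of a finite alphabet
$\Sigma$, a proposer rule and a payment rule. The transcript starts empty. For
$t=1,\dots,N$:
\begin{enumerate}
\item The proposer rule determines $v_t$ from the transcript.
\item Validator $v_t$ privately learns a fresh uniform value $X_t\in\Sigma$.
\item It either publishes its block and appends $X_t$ to the transcript, or
misses and appends $\bot$.
\end{enumerate}
Each validator then receives a real payment, possibly negative, determined by
the transcript. A coalition's utility is its reward plus its members' payments.
\end{rulebox}

This covers idealized RANDAO with any epoch length and any slashing curve. It
also covers rules that update the seed in every slot, or that cancel the future
slots of a validator who misses.

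\begin{definition}[MEV-proofness]
A reveal protocol is \emph{$w$-MEV-proof} if, for every coalition and every
regular reward model of range $w$, always publishing maximizes expected utility
when all other validators publish.
\end{definition}

\subsection{Schedulers}
A \emph{scheduler} is a distribution $\mathcal D$ over schedules. We think of it
as sampled from seeds, so that whoever controls the seeds can force any schedule
in its support. Honest play in a reveal protocol defines a scheduler. For
$f:\{0,1\}^w\to\R$, write
\[
 R_{A,f}(v)=\sum_{t=1}^N f\bigl(\one_A(v_{t-w+1}),\dots,\one_A(v_t)\bigr).
\]

\begin{definition}[Value of the seed]
The value of the seed is
\[
 \val(\mathcal D)=\max_{A\subseteq[n]}\ \max_{f:\{0,1\}^w\to[0,1]}\
 \max_{v\in\operatorname{supp}\mathcal D}
 \bigl(R_{A,f}(v)-\E_{\mathcal D}R_{A,f}\bigr).
\]
The scheduler is \emph{neutral} if this value is zero. Equivalently, every
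$R_{A,f}$ is constant on its support.
\end{definition}

\begin{definition}[Unpredictability]
A \emph{$(K,\Delta)$-predictor} names at most $K$ validators for each slot $t$,
as a function of the proposers up to slot $t-\Delta$. It \emph{hits} slot $t$ if
it names $v_t$. A scheduler is \emph{$(K,\Delta,\delta)$-unpredictable} if every
such predictor hits at most $\delta N$ slots in expectation.
\end{definition}

For instance, $K$ may be the number of validators that an attacker can take
offline at once, and $\Delta$ the preparation time it needs.

\section{The Euler Scheduler}\label{sec:euler}

\subsection{Methodology}
Fix positive integers $g,a,k,K$ and $\delta\in(0,1)$. We assign proposers in
\emph{stretches} of $g$ slots. The scheduler will be neutral for range
$w\le ag+1$ and unpredictable at horizon $\Delta\ge kg$. Set
\[
 \eta=\Bigl(\frac{\delta}{4k}\Bigr)^2,\qquad
 V=\Bigl\lceil\frac{2K}{\eta}\Bigr\rceil,\qquad
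 d=\Bigl\lfloor\frac{16K^{1/k}}{\eta^2}\Bigr\rfloor+1,
\]
and assume $n\ge V$.

\paragraph{The graph.}
Marcus, Spielman and Srivastava \cite{MSS18} prove that bipartite Ramanujan
multigraphs exist in every size and every degree $d\ge3$. That is, there is a
nonnegative integer $V\times V$ matrix whose rows and columns sum to $d$ and
whose second singular value is at most $2\sqrt{d-1}$. Let $G$ be the directed
multigraph on $[V]$ with this adjacency matrix.

\paragraph{Rosters.}
A \emph{roster} is a pair $(i,u)\in\Z_{a+1}\times[V]$, with layer $i$ and vertex
$u$. Each arc $u\to u'$ of $G$ gives an arc $(i,u)\to(i+1,u')$ for each $i$. The
\emph{labels} are public injections $\pi_{i,o}:[V]\to[n]$, one for each layer
$i$ and offset $o\in[g]$. A stretch with roster $(i,u)$ has proposers
$\pi_{i,1}(u),\dots,\pi_{i,g}(u)$.

\paragraph{Decks.}
A \emph{context} is a walk of $a-1$ arcs between rosters, and a \emph{card} is a
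walk of $a$ arcs. A card belongs to the \emph{deck} of its initial context and
\emph{leads to} its final context. For $a=1$, contexts are rosters and cards are
arcs. Each deck has $d$ cards, and $d$ cards lead to each context. There are
$M=(a+1)Vd^a$ cards in all.

Fix a root context. In every other deck, \emph{reserve} the first card of a
shortest path to the root. In the root's deck, reserve any card. The remaining
cards are \emph{free}.

\begin{rulebox}
\textbf{One tour.}
\begin{enumerate}
\item Assign the rosters of the root to stretches $1,\dots,a$, and start at the
root.
\item For $j=a+1,\dots,a+M$:
\begin{enumerate}[(i)]
\item Obtain a seed $z_j\in\Z_{d!}$.
\item If the current deck has $r\ge1$ free cards left, remove the one with index
$z_j\bmod r$. Otherwise remove its reserved card.
\item Assign the card's last roster to stretch $j$, and move to the context that
the card leads to.
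\end{enumerate}
\end{enumerate}
\end{rulebox}

A tour lasts $N_0=g(M+a)$ slots. Since $V\le3K/\eta$ and
$d\le17K^{1/k}/\eta^2$,
\begin{equation}\label{eq:length}
 N_0\le 6g(a+1)\,17^a\,(4k/\delta)^{4a+2}\,K^{1+a/k}.
\end{equation}
The \emph{Euler scheduler} runs $\lfloor N/N_0\rfloor$ tours, each with its own
labels. It fills the remaining slots with the beginning of one more tour whose
seeds are all zero. The \emph{Euler protocol} is the reveal protocol with
$\Sigma=\Z_{d!}$ and no payments, in which $z_j$ is the sum of the reveals
published in stretch $j-1$. This is RANDAO mixing with addition in place of XOR.

\begin{lemma}\label{lem:tour}
Every context has a path to the root. For every sequence of seeds, a tour
removes every card exactly once and ends at the root.
\end{lemma}

\subsection{Reward Guarantees}
Each window of $w$ slots is determined by one card, and the seeds only reorder
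the cards.

\begin{theorem}\label{thm:neutral}
Let $w\le ag+1$. For every choice of labels, the Euler scheduler is neutral. In
the Euler protocol, always publishing is a dominant strategy for every coalition
and every regular reward model of range $w$.
\end{theorem}

Neutrality does not depend on how the seeds are produced. Influence over them is
equally worthless if it comes from forking, bribery or grinding. Direct profits
from these attacks, such as fees taken from a forked block, are outside our
model.

We also want each coalition to receive what Ethereum's lottery would give it.
Let $h_f(\alpha)$ be the mean of $f$ on $w$ independent Bernoulli$(\alpha)$
bits. Call the labels \emph{random} if all the injections are independent and
uniform.

\begin{lemma}\label{lem:fair}
Let $w\le ag+1$, let the labels be random, and let $f$ range over functions
$\{0,1\}^w\to[0,1]$.
\begin{enumerate}[(a)]
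\item For each fixed $A$ and $f$, we have $|\E R_{A,f}-Nh_f(|A|/n)|\le w$.
\item Suppose that the era consists of $T$ whole tours, where
$T(a+1)gV\ge32w^2(n+2^w+2)/\varepsilon^2$. With probability at least $1/2$, the
labels satisfy $|R_{A,f}-Nh_f(|A|/n)|\le\varepsilon N+w$ simultaneously for all
$A$, all $f$ and all seeds.
\end{enumerate}
\end{lemma}

By (b), one fixed table of labels is approximately fair even to coalitions
formed after it is published. If $K$ is a constant fraction of $n$, a constant
number of tours suffices.

The scheduler also applies directly to the reward models
$\langle\mathsf{propose},\mathsf{next}\rangle$ of \cite{AHW26}. There, the
\emph{tail} of a 32-slot epoch is the coalition's final run of slots. The epoch
pays $\mathsf{next}$ of the assignment before the tail, plus $\mathsf{propose}$
of the pattern that the coalition publishes in the tail.

\begin{corollary}\label{cor:source}
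Run whole tours with $g=32$, $a=1$ and random labels. For every fixed coalition
and every reward model of \cite{AHW26}, the optimal expected reward per epoch
equals the optimum under a perfect beacon. If publishing the whole tail
maximizes $\mathsf{propose}$, as in the uniform, per-slot and smooth models,
then honesty is exactly optimal at every stake.
\end{corollary}

The last condition also holds in the threshold model, provided that a tail
collects the bonus at most once. Otherwise, splitting a long tail by a miss is
profitable even with a perfect beacon.

\subsection{Unpredictability Guarantees}
For $Z\subseteq[V]$, let $Z^-$ be the set of vertices of $G$ with at least
$\eta d$ arcs into $Z$. Expansion makes this set much smaller than $Z$.

\begin{lemma}\label{lem:shrink}
If $|Z_0|\le K$ and $Z_{i+1}=Z_i^-$ for each $i$, then $Z_k=\emptyset$.
\end{lemma}

A walk that reaches $Z_0$ in $k$ steps must therefore enter some $Z_i$ from a
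vertex with few arcs into it. This remains unlikely when the seeds are biased by
withholding.

\begin{theorem}\label{thm:unpred}
Let $\Delta\ge kg$, and consider a whole tour.
\begin{enumerate}[(a)]
\item With independent uniform seeds and any labels, every
$(K,\Delta)$-predictor hits an expected fraction at most $\delta$ of its slots.
\item In the Euler protocol with random labels, let a fixed coalition of stake
$\alpha\le1/2$ withhold arbitrarily while all others publish. The expected
fraction hit is at most $2\delta+k\alpha^g$. This holds even if the list for
slot $t$ uses all that the coalition knows at the start of the stretch
containing slot $t-\Delta$.
\end{enumerate}
\end{theorem}

Part (b) is useful for long stretches. For $g=32$, its second term is at most
$k2^{-32}$. Tours can also have nearly linear length: for $K\ge2$, taking $a=1$,
$g=w-1$ and $k=\lceil\log_2K\rceil$ in \eqref{eq:length} gives
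$N_0=O(wK(\log K/\delta)^6)$.

\section{The Value of the Seed}\label{sec:value}
From now on, fix $w\ge2$, $\Delta\ge1$ and $0<\delta\le1/(8\Delta+4w)$, and put
\[
 g=\gcd(w-1,\Delta),\quad a=\frac{w-1}{g},\quad k=\frac{\Delta}{g},\quad
 D=a+1,\quad \gamma=1+\frac ak=1+\frac{w-1}{\Delta}.
\]
We show that the exponent in \eqref{eq:length} cannot be lowered, and that in
shorter eras the seed is worth a great deal. The difference in reward between
two schedules is a polynomial in the coalition's membership vector. The next
lemma turns a bound on its values into a bound on its coefficients.

\begin{lemma}\label{lem:mixed}
Let $\Psi(z)=\sum_{|S|\le D}\psi_S\prod_{u\in S}z_u$. Then
\[
 \sum_{u=1}^n\Bigl(\sum_{S\ni u}\psi_S^2\Bigr)^{1/2}
 \le D\,30^D\max_{z\in\{0,1\}^n}|\Psi(z)|.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
If $4(w+\Delta)\le N\le K^\gamma/D^{2D}$, then every
$(K,\Delta,\delta)$-unpredictable scheduler satisfies
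\[
 \val(\mathcal D)\ge\frac{N}{4kD\,30^D\sqrt{N/K+\Delta}}.
\]
\end{theorem}

This bound holds for every $n$ and assumes neither fairness nor efficiency. It
is matched by a lottery on a small committee, once its atypical outcomes are
discarded. We make no claim that this second scheduler can be sampled
efficiently.

\begin{lemma}\label{lem:short}
Let $m=\lceil2K/\delta\rceil\le n$. For every $N$, there is a
$(K,\Delta,\delta)$-unpredictable scheduler with
$\val(\mathcal D)\le2w\sqrt{N(wm+w+2^w+2)}$.
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
There are constants $c,C>0$, depending only on $w$, $\Delta$ and $\delta$, with
the following property. Let $n\ge CK$, and let $\val^*(N)$ be the infimum of
$\val(\mathcal D)$ over all $(K,\Delta,\delta)$-unpredictable schedulers of $N$
slots.
\begin{enumerate}[(a)]
\item If $C\le N\le cK^\gamma$, then
$c\min\{N,\sqrt{KN}\}\le\val^*(N)\le C\min\{N,\sqrt{KN}\}$.
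\item If $N\ge CK^\gamma$, then $\val^*(N)=0$, and an Euler scheduler attains
this value.
\end{enumerate}
\end{theorem}

A shuffle neutralizes per-block rewards in $O(K)$ slots. The factor
$K^{(w-1)/\Delta}$ is thus the cost of multi-block MEV.

\section{Slashing Cannot Shorten the Era}\label{sec:slash}
The value of the seed refers to an adversary with complete control. One might
hope that a protocol could do with less than neutrality if it only has to deter
withholding by small coalitions, and may fine them. This is not so when the
fines are fixed before the rewards are known.

\begin{theorem}\label{thm:necessary}
The honest scheduler of every $w$-MEV-proof reveal protocol is neutral. This
holds even if honesty is required only of coalitions of at most $w+1$
validators.
\end{theorem}

The proof uses the full class of regular rewards, which contains rewards of any
scale and rewards that decrease when a slot is gained. Nondecreasing rewards
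suffice if any coalition can buy a proposer's reveal and decision at a fixed
finite price; see the end of Appendix~\ref{app:slash}.

\begin{corollary}\label{cor:main}
Take $c,C$ from Theorem~\ref{thm:main}, and let $n\ge CK$. A $w$-MEV-proof
reveal protocol whose honest scheduler is $(K,\Delta,\delta)$-unpredictable
exists if $N\ge CK^\gamma$, and does not exist if $C\le N\le cK^\gamma$. In the
first case, it can be chosen to have no payments and to make honesty dominant.
\end{corollary}

This is consistent with the slashing results of \cite{AHW26}, which choose the
penalty after the reward model and allow a small gain.

\section{Conclusion}\label{sec:conclusion}
With a fixed validator set and undiscounted rewards of bounded range, an
election can be unpredictable and still give nobody a reason to bias its
randomness. It needs to know only the range of the rewards. The cost is an era
of $\Theta(K^{1+(w-1)/\Delta})$ slots, and no reveal protocol avoids this cost.

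\paragraph{Future work.}
The first open problem is the dependence on $w$, $\Delta$ and $\delta$, which we
have not optimized and which decides whether such a scheduler is practical.
The second is to let validators enter and leave during an era. The third
concerns rewards that depend on the date. A coalition that discounts the future,
or knows that a particular hour will be valuable, cares about the order of the
cards. Our guarantees do not cover it.

\appendix
\section{Proofs for Section~\ref{sec:euler}}
Let $W$ be the adjacency matrix of $G$ divided by $d$. It is doubly stochastic,
and
\begin{equation}\label{eq:gap}
 \|Wx\|_2^2\le\frac4d\|x\|_2^2\qquad\text{whenever }x\perp\one.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:tour}]
Since $d>4$, \eqref{eq:gap} implies that all entries of $W^j$ are positive for
all large $j$. Hence every roster can reach every other roster. To pass from one
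context to another, walk to the first roster of the second context and then
follow its arcs. So every context has a path to the root.

Keep drawing cards until the current deck is empty. While the walk is at a
context other than the root, it has arrived there once more than it has left.
Only $d$ cards lead there, so that deck is not empty. The walk therefore stops
at the root, with the root's deck empty.

At this point, arrivals equal departures at every context. So if a deck is
empty, all $d$ cards leading to its context have been drawn. In particular, if
the reserved card of a context leads to a context with an empty deck, then that
card has been drawn. A reserved card is drawn last, so its own deck is empty
too. By induction on the distance to the root, all decks are empty. Exactly $M$
cards have been drawn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neutral}]
Consider a whole tour and a stretch $j>a$. Since $w-1\le ag$, a window that ends
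in stretch $j$ lies within stretches $j-a,\dots,j$. Their rosters are those of
the card drawn at step $j$. The contribution of these windows to $R_{A,f}$ is
thus a function of that card. By Lemma~\ref{lem:tour}, the sum over $j$ does not
depend on the seeds.

The first $a$ and the last $a$ stretches of a tour have the rosters of the root.
Every window not yet counted therefore contains only proposers fixed in advance.
This proves neutrality.

Now let $F$ be regular. Let $f$ be its restriction to $\{\pub,\oth\}^w$, with
$\pub$ read as $1$ and $\oth$ as $0$. Under any strategies of any of the
players, the realized schedule $v$ arises from some sequence of seeds. By
regularity, coalition $A$ earns at most $R_{A,f}(v)$. This is a constant, and
$A$ earns exactly this constant if it always publishes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
By neutrality we may fix the seeds, and with them the sequence of rosters. Since
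$w\le(a+1)g$, any $w$ consecutive slots of the era use distinct injections.
Their proposers are independent and uniform. Only the first $w-1$ windows reach
outside the era, which gives (a).

For (b), expose the $L=T(a+1)gV$ values of the injections one at a time. Two
choices of the next value can be coupled by a transposition, so that the
completed injections differ in at most two places. Each place is used in at most
$d^a+1\le2d^a$ slots, and each slot lies in at most $w$ windows. The Doob
martingale of $R_{A,f}$ thus has differences at most $4wd^a$. Since $N\ge Ld^a$,
Azuma's inequality gives
\[
 \Pr\bigl[|R_{A,f}-\E R_{A,f}|>\varepsilon N\bigr]
 \le2\exp\Bigl(-\frac{\varepsilon^2L}{32w^2}\Bigr)\le2e^{-(n+2^w+2)}.
\]
Take a union bound over the $2^{n+2^w}$ pairs of a coalition and a Boolean $f$.
Every $[0,1]$-valued $f$ is a convex combination of Boolean ones, so (b) follows
from (a).
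\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
For an epoch assignment $x\in\{0,1\}^{32}$, let $\Phi(x)$ be the largest reward
that the coalition can collect in that epoch. By Lemma~\ref{lem:tour}, the
multiset of assignments in a tour does not depend on the seeds. The total reward
is therefore at most the fixed sum of their values $\Phi(x)$, and optimizing
each epoch separately attains this sum. With random labels, each roster's
assignment consists of 32 independent Bernoulli$(\alpha)$ bits. The optimum per
epoch is thus $\E\Phi(x)$, as under a perfect beacon.

If publishing the whole tail maximizes $\mathsf{propose}$, then honesty attains
$\Phi$. This is clear for uniform rewards. In the per-slot model, a miss loses
$1$ and returns at most $0.4$. In the smooth model, published runs of lengths
$\ell_i$ within a tail of length $\ell$ pay
$\sum_i\ell_i^{3/2}\le\ell^{3/2}$.
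\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Let $|Z|\le K$, so that $|Z|/V\le\eta/2$. The vector $x=\one_Z-(|Z|/V)\one$ is
orthogonal to $\one$ and has $\|x\|_2^2\le|Z|$. For $u\in Z^-$ we have
$(Wx)_u\ge\eta/2$. By \eqref{eq:gap},
\[
 |Z^-|\le\frac{16}{\eta^2d}\,|Z|.
\]
The factor is strictly less than $K^{-1/k}\le1$. So the bound can be iterated,
and it gives $|Z_k|<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unpred}]
We prove both parts from one estimate. Fix the labels. Let $\rho_j$ be the
roster of stretch $j$ and $u_j$ its vertex. Let $\mathcal F_j$ be the attacker's
information at the start of stretch $j$, including all draws up to step $j$.
Suppose that each roster $\rho$ has a number $Q(\rho)\in\{1,2,\dots,\infty\}$
with the following property. If $Q(\rho_{j-1})$ is finite, then $z_j$ is chosen
among that many candidates, each uniform given $\mathcal F_{j-1}$. Let $\beta$
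be the fraction of rosters with $Q=\infty$. Let $q$ be the average of $\sqrt Q$
over all rosters, with infinite terms replaced by zero.

Let $r_j$ be the number of free cards available at step $j$, and set
\[
 \theta_j=\min\{1,\ Q(\rho_{j-1})\,\eta d/r_j\},
\]
with $\theta_j=1$ if $r_j=0$. Let $Z$ be an $\mathcal F_{j-1}$-measurable set of
vertices. If $u_{j-1}\notin Z^-$, then fewer than $\eta d$ cards of the current
deck end in $Z$. A union bound over the candidates gives
\begin{equation}\label{eq:step}
 \Pr\bigl[u_{j-1}\notin Z^-,\ u_j\in Z\bigm|\mathcal F_{j-1}\bigr]\le\theta_j.
\end{equation}

Consider a slot in stretch $j\ge a+k$. Its list is
$\mathcal F_{j-k}$-measurable, and the injection that the slot uses is fixed.
Let $Z_0$ be the preimage of the list under this injection, and let
$Z_{i+1}=Z_i^-$. By Lemma~\ref{lem:shrink}, $u_{j-k}\notin Z_k$. If the slot is
hit, then $u_j\in Z_0$. So for some $0\le i<k$ we have $u_{j-i}\in Z_i$ and
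$u_{j-i-1}\notin Z_{i+1}$. By \eqref{eq:step}, the slot is hit with probability
at most $\sum_{i=0}^{k-1}\E\theta_{j-i}$. Counting all earlier stretches as hit,
the expected number of hits is at most
\[
 g(a+k)+gk\,\E\sum_j\theta_j.
\]

The last sum is the same for all seeds. Indeed, each deck is used exactly $d$
times, with $r=d-1,\dots,0$ free cards, and its context determines $Q$. For
finite $Q$, the deck contributes at most
\[
 1+\sum_{r=1}^{d-1}\sqrt{Q\eta d/r}\le1+2d\sqrt{Q\eta}\le3d\sqrt{Q\eta}.
\]
For infinite $Q$, it contributes $d$. Each roster ends $d^{a-1}$ contexts, so
$\sum_j\theta_j\le M(3q\sqrt\eta+\beta)$. Also $(a+k)/M\le k/V\le\delta/4$ and
$k\sqrt\eta=\delta/4$. Dividing by $N_0\ge gM$, the expected fraction hit is at
most
\begin{equation}\label{eq:hits}
 \frac\delta4+\frac{3\delta}4\,q+k\beta.
\end{equation}
Part (a) is the case $Q\equiv1$.

For (b), let $Q(\rho)=\infty$ if the coalition owns all of $\rho$. Otherwise let
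$Q(\rho)=2^\ell$, where $\ell$ is the length of its final run in $\rho$. The
candidates correspond to the subsets of that run which it may publish. Each
candidate contains as a summand the last reveal of the stretch by a validator
outside the coalition. That reveal is independent of all earlier choices and of
the coalition's reveals, so each candidate is uniform as required. Averaging
over the labels gives $\E\beta=\alpha^g$ and
\[
 \E q\le\sum_{\ell\ge0}(1-\alpha)\alpha^\ell2^{\ell/2}
 =\frac{1-\alpha}{1-\sqrt2\,\alpha}<2
\]
for $\alpha\le1/2$. Substitute these bounds into \eqref{eq:hits}.
\end{proof}

\section{Proofs for Section~\ref{sec:value}}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
We use three standard facts. If a real polynomial $p$ of degree at most $D$ is
bounded by $1$ on $[-1,1]$, then $|p(5)|\le10^D$ (Chebyshev) and $|p'(0)|\le D$
(Bernstein). A polynomial $p$ of degree at most $D$ on the uniform cube
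$\{-1,1\}^n$ satisfies $\|p\|_2\le e^D\|p\|_1$ \cite[Theorem~9.22]{OD14}.

By scaling, assume $|\Psi|\le1$ on $\{0,1\}^n$. By multilinearity, the same
bound holds on $[0,1]^n$. For $y\in[-2,2]^n$, apply Chebyshev's bound to
$\lambda\mapsto\Psi\bigl(\tfrac12\one+\tfrac\lambda5(y-\tfrac12\one)\bigr)$. This
gives $|\Psi(y)|\le10^D$.

For $y\in\{-1,1\}^n$, let $\sigma$ be the vector of signs of the partial
derivatives $\partial_u\Psi(y)$. Bernstein's bound, applied to
$\lambda\mapsto10^{-D}\Psi(y+\lambda\sigma)$, gives
$\sum_u|\partial_u\Psi(y)|\le D\,10^D$. Averaging over $y$ and using the third
fact,
\[
 \sum_u\|\partial_u\Psi\|_2\le D\,(10e)^D\le D\,30^D.
\]
By Parseval's identity, $\|\partial_u\Psi\|_2^2=\sum_{S\ni u}\psi_S^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a schedule $v$ and each window start $2-w\le s\le N-w+1$, let
\[
 S_s(v)=\{v_s,v_{s+g},\dots,v_{s+ag}\}.
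\]
Let $c_S(v)$ be the number of starts $s$ with $S_s(v)=S$. Fix a reference
schedule $v^\circ$ in the support. Call a start $s\ge1$ \emph{old} for $v$ if
$S_s(v)$ is one of the sets of $v^\circ$, and \emph{new} otherwise. Let $Y(v)$
be the number of new starts. We bound $\E Y$ from both sides.

\medskip\noindent\emph{A small seed value allows few new starts.}
For $v$ in the support, put
\[
 \Psi(z)=\sum_S\bigl(c_S(v)-c_S(v^\circ)\bigr)\prod_{u\in S}z_u.
\]
Let $f$ be the product of coordinates $1,1+g,\dots,w$. Then
$\Psi(\one_A)=R_{A,f}(v)-R_{A,f}(v^\circ)$. Applying the definition of $\val$ to
$f$ and to $1-f$ shows that $|\Psi|\le2\val(\mathcal D)$ on $\{0,1\}^n$.

Let $m_u$ be the number of new starts $s$ with $v_s=u$. If $c_S(v^\circ)=0$,
then $\psi_S=c_S(v)$ is a nonnegative integer, so $\psi_S^2\ge c_S(v)$. Hence
$m_u\le\sum_{S\ni u}\psi_S^2$, and Lemma~\ref{lem:mixed} gives
\[
 \sum_u\sqrt{m_u}\le\Lambda:=2D\,30^D\val(\mathcal D).
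\]

Our first predictor names, for slot $t$, the validators that occur more than
$N/K$ times in slots $1,\dots,t-\Delta$. There are at most $K$ of them. It fails
to hit at most $N/K+\Delta$ slots of any one validator, as one sees by counting
up to the last such slot. The number of new starts that it fails to hit is
therefore at most
\[
 \sum_u\min\{m_u,N/K+\Delta\}\le\sqrt{N/K+\Delta}\,\sum_u\sqrt{m_u}.
\]
By unpredictability,
\begin{equation}\label{eq:few}
 \E Y\le\delta N+\Lambda\sqrt{N/K+\Delta}.
\end{equation}

\medskip\noindent\emph{Unpredictability requires many new starts.}
Let $\mu$ be the uniform distribution on the tuples
$(x_0,\dots,x_a)\in[n]^{D}$ whose underlying set is one of the $N$ sets of
$v^\circ$. There are at most $D^DN$ such tuples. Let $\mu_0$ be the law of
$x_0$, and let $\mu_i(\cdot\mid x_0,\dots,x_{i-1})$ be the conditional law of
$x_i$. If the condition has probability zero, choose any distribution. Define a
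transition rule with memory $a$ by
\[
 \kappa(y\mid x_1,\dots,x_a)=\frac1a\sum_{i=1}^a\mu_i(y\mid x_{a-i+1},\dots,x_a),
\]
and put $p_t=\kappa(v_t\mid v_{t-ag},\dots,v_{t-g})$ for $t\ge1$. If $s$ is old,
the chain rule for $\mu$ gives
\begin{equation}\label{eq:old}
 \mu_0(v_s)\prod_{i=1}^ap_{s+ig}
 \ge\frac{\mu(v_s,v_{s+g},\dots,v_{s+ag})}{a^a}
 \ge\frac1{D^{2D}N}\ge K^{-\gamma}.
\end{equation}

The second predictor always names the validators $u$ with $\mu_0(u)\ge1/K$. The
third acts on slots $t>(k-1)g$. It starts from the known proposers
$v_{t-\Delta-(a-1)g},\dots,v_{t-\Delta-g},v_{t-\Delta}$ and computes the
distribution of the last symbol after $k$ steps of $\kappa$. It names the
validators that have probability at least $1/K$. Both lists have size at most
$K$. The realized proposers form one of the paths in this computation. So the
third predictor hits slot $t$ whenever $\prod_{j=0}^{k-1}p_{t-jg}\ge1/K$.

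Let $1\le s\le N-w-\Delta$, and suppose that $s,s+g,\dots,s+(k-1)g$ are all old.
Multiplying \eqref{eq:old} over these starts gives
\[
 \prod_{j=0}^{k-1}\mu_0(v_{s+jg})\cdot
 \prod_{i=1}^a\Bigl(\prod_{j=0}^{k-1}p_{s+(i+j)g}\Bigr)
 \ge K^{-k\gamma}=K^{-(k+a)}.
\]
One of these $k+a$ factors is at least $1/K$. So either the second predictor
hits a slot $s+jg$ with $0\le j<k$, or the third hits a slot $s+(k-1+i)g$ with
$1\le i\le a$.

Each new start accounts for at most $k$ values of $s$. Each hit of the second
predictor accounts for at most $k$, and each hit of the third for at most $a$.
Taking expectations,
\begin{equation}\label{eq:many}
 N-w-\Delta\le k\,\E Y+(k+a)\delta N.
\end{equation}
We have $w+\Delta\le N/4$ and $(2k+a)\delta\le1/4$. Combining \eqref{eq:few} and
\eqref{eq:many} gives $N/2\le k\Lambda\sqrt{N/K+\Delta}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
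Fix injections $\pi_0,\dots,\pi_{w-1}:[m]\to[n]$. Draw $u_1,\dots,u_N$
independently and uniformly from $[m]$, and set $v_t=\pi_{t\bmod w}(u_t)$. Every
predictor hits an expected fraction at most $K/m\le\delta/2$ of the slots.

The function $R_{A,f}$ depends on $A$ only through the membership of at most
$wm+w$ validators. So Boolean functions $f$ give at most $2^b$ distinct rewards,
where $b=wm+w+2^w$. Changing one $u_t$ changes each of them by at most $w$. Let
$\lambda=w\sqrt{N(b+2)}$. By McDiarmid's inequality, the probability that some
reward is more than $\lambda$ from its mean is at most
$2^{b+1}e^{-2(b+2)}\le1/2$.

Condition on the complementary event. This at most doubles the expected number
of hits of any predictor. On the new support, any two values of $R_{A,f}$ differ
by at most $2\lambda$. By convexity, this holds for every $[0,1]$-valued $f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
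The lower bound in (a) follows from Theorem~\ref{thm:lower}, because
\[
 \frac{N}{\sqrt{N/K+\Delta}}\ge\frac{\min\{N,\sqrt{KN}\}}{\sqrt{2\Delta}}.
\]
The upper bound follows from Lemma~\ref{lem:short} and the trivial bound
$\val\le N$.

For (b), use the Euler scheduler with parameters $g,a,k,K$ and $\delta/2$. Its
$V$ is $O(K)$, and $N_0=O(K^\gamma)$ by \eqref{eq:length}. Choose $C$ so that
$n\ge V$ and $N\ge2N_0/\delta$. The scheduler is neutral by
Theorem~\ref{thm:neutral}. By Theorem~\ref{thm:unpred}(a), the whole tours
contribute at most $\delta N/2$ expected hits. Fewer than $N_0\le\delta N/2$
slots remain.
\end{proof}

\section{Proofs for Section~\ref{sec:slash}}\label{app:slash}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
Every $f:\{0,1\}^w\to\R$ defines a regular reward model, in which $\pub$ and
$\miss$ are both read as $1$. For a transcript $\tau$, let $U_{A,f}(\tau)$ be
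the expectation of $R_{A,f}$ when all blocks after $\tau$ are published.

Fix an incomplete transcript $\tau$ without misses, its next proposer $i$, and a
reveal $x\in\Sigma$. Put
\[
 \Gamma_f(A)=U_{A,f}(\tau\bot)-U_{A,f}(\tau x).
\]
Let $i\in A$ and $|A|\le w+1$. Consider the strategy that withholds only when
the transcript is $\tau$ and the reveal is $x$. This event has positive
probability. Given the event, and under the reward $\lambda f$, the strategy
changes expected utility by $\lambda\Gamma_f(A)+b$. Here $b$ is the expected
change in payments, which is finite and independent of $\lambda$. The change
must be nonpositive for every real $\lambda$, so $\Gamma_f(A)=0$.

As a function of $\one_A$, the quantity $\Gamma_f(A)$ is a multilinear
polynomial of degree at most $w$. After we set coordinate $i$ to $1$, it
vanishes on all Boolean vectors of weight at most $w$. Its coefficients then
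vanish, by induction on their degree. So $\Gamma_f(A)=0$ for all $f$ and all
$A\ni i$. If $i\notin A$, let $\bar f(y)=f(\one-y)$. Then
$R_{A,f}=R_{[n]\setminus A,\bar f}$, so $\Gamma_f(A)=0$ in this case too.

Thus $U_{A,f}(\tau x)$ does not depend on $x$, and it equals its average
$U_{A,f}(\tau)$. By induction on the length of the transcript, $R_{A,f}$ takes
the same value on all honest transcripts.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Under honest play, the Euler protocol has independent uniform seeds. Existence
therefore follows from Theorems~\ref{thm:neutral} and~\ref{thm:main}(b). If
$C\le N\le cK^\gamma$, then no unpredictable scheduler is neutral by
Theorem~\ref{thm:main}(a), and Theorem~\ref{thm:necessary} applies.
\end{proof}

\paragraph{Nondecreasing rewards.}
Suppose that any coalition may pay a fixed finite price to see a proposer's
reveal and decide for it. Suppose also that this is unprofitable for every
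nondecreasing $f$. Letting $\lambda\to+\infty$ above gives $\Gamma_f(A)\le0$ for
every $A$ and every such $f$. The function $f^*(y)=-f(\one-y)$ is also
nondecreasing, and $\Gamma_{f^*}([n]\setminus A)=-\Gamma_f(A)$. Hence
$\Gamma_f(A)=0$. Monomials are nondecreasing and span all functions on
$\{0,1\}^w$, so neutrality follows as before.

\end{document}
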